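# Globally Optimal Reinforcement Learning in POMDPs via Mixing Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of estimating a policy gradient in a POMDP is governed by a mixing time. We show that mixing also suffices for global optimization over all history-dependent policies, and we determine the price. We give an agent that follows a single sample path, has no free parameters, and comes within $\epsilon$ of the optimal average reward after $(2/\epsilon)^D$ steps. The exponent $D$ depends only on the mixing time $\tau$ and the numbers of observations and controls. Neither the learning time nor the computation depends on the number of hidden states, and no observability, rank or filter-stability condition is needed. For fixed alphabets $D=2^{O(\tau^2)}$, and we prove that $D=2^{\Omega(\tau^2)}$ is necessary. We also determine the double logarithm of the optimal learning time, up to a constant factor, jointly in $\tau$ and $\epsilon$.

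## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) must improve its average reward without seeing the state. Baxter and Bartlett (2000) showed how to do this locally. Their GPOMDP algorithm estimates the gradient of the average reward from one sample path, at a cost governed by the mixing time of the hidden chain. This is attractive because a world with an enormous number of states may still mix quickly.

Gradient ascent, however, finds a local optimum within a chosen policy class. We ask whether mixing is enough for the global problem. Can an agent compete with every history-dependent policy, at a cost independent of the number of states?

The natural proposal is to give the policy a window of recent observations. A short window works when the agent's *posterior* forgets the past, whereas mixing says only that the *state* does. To see the difference, let $x_0,x_1,\dots$ be independent fair bits, let the state be $(x_{t-1},x_t)$, and let the observation be $x_{t-1}\oplus x_t$ (compare Kaijser, 1975). The state mixes in two steps. Yet an agent that once knows the current bit knows it forever, while no window of observations says anything about it.

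Our first contribution is a positive answer (Theorem 1). For fixed mixing time and alphabets, a near-optimal controller can be learned in time polynomial in $1/\epsilon$, whatever the number of states. The main step is a structural fact (Theorem 5): in a mixing POMDP, two beliefs that agree closely on experiments of logarithmic length also agree on every long, adaptive experiment.

Our second contribution is a matching lower bound (Theorem 2). For fixed alphabets, large $\tau$ and small $\epsilon$, the results are as follows.

| Accuracy | Optimal learning time |
|---|---|
| $\epsilon\ge 2^{-\tau}$ | $2^{2^{\Theta(\tau)}}$ |
| $2^{-\tau^2}\le\epsilon\le 2^{-\tau}$ | $2^{(1/\epsilon)^{\Theta(1)}}$ |
| uniformly in $\epsilon$ | at most $(2/\epsilon)^D$, and the best $D$ is $2^{\Theta(\tau^2)}$ |

Thus the gradient costs polynomially many steps in the mixing time, and the global optimum costs doubly exponentially many. The upper bounds are statements about what is possible, and we do not propose the agent for practical use.

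## 2. Related Work

Policy-gradient methods (Williams, 1992; Baxter & Bartlett, 2000) were extended to controllers with memory by Aberdeen and Baxter (2002), still as local methods. Global guarantees for window policies rest on filter stability (Kara & Yüksel, 2023; Cayci et al., 2024; Jordan & Kamgarpour, 2026; Huang et al., 2026). Contraction in a single step makes the filter forget (Boyen & Koller, 1998), but the example above shows that mixing in two steps does not.

A second line of work assumes that observations reveal enough about the state (Azizzadenesheli et al., 2016; Liu et al., 2022; Golowich et al., 2022). Those bounds are much better than ours where they apply. They depend on the number of states and on an observability constant, neither of which is controlled by mixing.

Without such conditions, trajectory trees avoid dependence on the number of states at a cost exponential in the horizon (Kearns et al., 1999), and Even-Dar et al. (2005) obtain asymptotic optimality in connected POMDPs from a single path. For general POMDPs, even approximating the optimal average reward is undecidable (Madani et al., 2003). Chatterjee et al. (2026) restore decidability under a Doeblin condition on the beliefs. We know of no earlier bound that is polynomial in $1/\epsilon$ and independent of the number of states under mixing alone.

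Several of our tools are borrowed:

- Beliefs are described by tests, as in Jaeger (2000) and Littman et al. (2001).
- Section 4 is a controlled version of the passage from Doeblin's condition to quasi-compactness (Yosida & Kakutani, 1941).
- Section 5 uses the counting argument of Pliss (1972), and Section 6 uses barycentric spanners (Awerbuch & Kleinberg, 2004).
- Section 7 adapts the covering argument of Mañé (1981). Covers of belief space were used for planning by Hsu et al. (2007).
- The optimistic updates in Section 8 follow real-time dynamic programming (Barto et al., 1995).
- The lower bound uses polynomial fingerprints and linear authentication tags (Wegman & Carter, 1981).

## 3. The Mathematical Framework

There are $n$ states, $N\ge2$ controls and $M\ge2$ observations. At step $t$ the agent chooses a control $u_t$, and the state moves from $i_{t-1}=i$ to $i_t=j$ with probability $p_{ij}(u_t)$. The agent then sees $y_t=y$ with probability $\nu_y(j)$ and receives the reward $r(y_t)\in[0,1]$. It knows $M$, $N$ and $r$, and nothing else.

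This covers bounded rewards that are attached to states and received by the agent, as in GPOMDP. Rescale the reward to $[0,1]$, toss a coin with that bias, and append the outcome to the observation. This doubles $M$ and preserves expected rewards.

A *word* $w$ is a sequence of pairs $(u,y)$. Put $A_{(u,y)}(i,j)=p_{ij}(u)\nu_y(j)$, and let $A_w$ be the product of these matrices along $w$. For a row vector $x$ write $x(w)=xA_w\mathbf 1$. A *belief* $b$ is a distribution on states. Then $b(w)$ is the probability of seeing the observations in $w$ when its controls are applied, and $b^w=bA_w/b(w)$ is the posterior.

A *policy* $\sigma$ chooses each control, possibly at random, from the word so far. Let $\sigma(w)$ be the product of the probabilities it gives to the controls in $w$. Then $w$ occurs with probability $\sigma(w)b(w)$.

Let $V_H(b)$ be the largest expected reward in $H$ steps from $b$. Our benchmark is
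$$\eta^*:=\lim_{H\to\infty}\frac1H\max_iV_H(i)=\inf_H\frac1H\max_iV_H(i),$$
where the equality follows from subadditivity. No policy has a larger long-term average reward, even if it is told the starting state.

As in Baxter and Bartlett (2000), the *mixing time* of a stochastic matrix $P$ is the least $t$ with $\max_{i,j}\|P^t(i,\cdot)-P^t(j,\cdot)\|_1\le e^{-1}$. Let $P_0$ be the transition matrix under uniformly random controls. For a map $f$ from states to controls, let $P_f(i,j)=p_{ij}(f(i))$.

**Assumption 1.** *$P_0$ and every $P_f$ have mixing time at most $\tau$, a positive integer.*

This is the usual uniform mixing condition on the underlying MDP, and it is in force through Section 9. It restricts neither the observations nor the agent's memory. Mixing of $P_0$ alone would not suffice: a combination lock with $n$ states mixes in constant time under random controls and takes $2^{\Omega(n)}$ steps to open.

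**Theorem 1.** *There is a single agent with the following property. In every POMDP satisfying Assumption 1, from every starting state, and for every $\epsilon\in(0,1)$,*
$$\frac1t\,\mathbf E\sum_{s=1}^t r(y_s)\ge\eta^*-\epsilon\tag{1}$$
*for all $t\ge(2/\epsilon)^D$, where $D=2^{O(\tau^2\log^2(MN))}$. The agent is not told $n$, $\tau$ or $\epsilon$. It performs $O(t)$ arithmetic operations in its first $t$ steps.*

Let $T^*(\tau,\epsilon)$ be the least $T$ for which some agent achieves (1) for all $t\ge T$, in every such POMDP and from every starting state. This agent may know $\tau$ and $\epsilon$ and may use unlimited computation.

**Theorem 2.** *Fix $M\ge5$ and $N\ge2$. For $\tau$ above an absolute constant and $\epsilon$ below an absolute constant,*
$$\log\log T^*(\tau,\epsilon)=\Theta\Big(\tau+\min\Big\{\tau^2,\log\frac1\epsilon\Big\}+\log\log\frac1\epsilon\Big).$$

Taking $\epsilon=2^{-\tau^2}$ shows that any bound of the form in Theorem 1 needs $D=2^{\Omega(\tau^2)}$.

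Logarithms are to base 2. Let $\pi$ be the stationary distribution of $P_0$. We shall use two elementary facts. After $j\tau$ random controls, the law of the state is within total variation distance $2^{-j}$ of $\pi$, whatever happened before. Also, entrywise,
$$P_f\le NP_0,\qquad A_w\le N^{|w|}P_0^{|w|}.\tag{2}$$

## 4. Splitting the Dynamics

Although the posterior need not forget, we show that it can remember only a bounded number of directions.

For a family $G=(G_w)$ of matrices indexed by the words of one length, define
$$\|G\|:=\max_{\sigma,i}\sum_w\sigma(w)\sum_j|G_w(i,j)|.$$
For every policy $\sigma$,
$$\sum_w\sigma(w)\|xG_w\|_1\le\|G\|\,\|x\|_1,\qquad
\Big\|\sum_w\sigma(w)G_w\phi_w\Big\|_\infty\le\|G\|\max_w\|\phi_w\|_\infty.\tag{3}$$
Open-loop policies show that each $G_w$ has absolute row sums at most $\|G\|$. Multiply families by $(GG')_{wv}=G_wG'_v$. The norm is submultiplicative, because a policy continued after $w$ is again a policy. The family $A^{(\ell)}=(A_w)_{|w|=\ell}$ has norm 1.

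**Lemma 1.** *Let $m=12\tau$ and $C=4m^2N^{m+\tau}$. Then $A^{(m)}=B+Q$ for nonnegative families with $B_w(i,j)\le C\pi_j$ and $\|Q\|\le1/8$.*

*Proof.* Let $E$ be a set of states with $\pi(E)\le N^{-\tau}/4$, and let $T=\min\{t\ge1:i_t\notin E\}$. By mixing and (2),
$$P_f^\tau(i,E)\le\pi P_f^\tau(E)+\frac1{2e}\le N^\tau\pi(E)+\frac14\le\frac12 .$$
So $\mathbf ET\le2\tau$ under every $f$, from every state.

For $\beta<1$, maximizing $\mathbf E\sum_{t<T}\beta^t$ is a finite discounted MDP. Hence some $f$ is optimal among all history-dependent strategies, even those that see the state (Puterman, 1994, Chapter 6). Letting $\beta\to1$ gives $\mathbf ET\le2\tau$ under every policy. Therefore $\Pr(T>4\tau)\le1/2$, and applying this three times gives $\Pr(T>m)\le1/8$.

For each $i$ let $E_i=\{j:\sum_{t=1}^mP_0^t(i,j)>4mN^\tau\pi_j\}$. Then $\pi(E_i)\le N^{-\tau}/4$. Let $Q_w(i,j)$ be the contribution to $A_w(i,j)$ of the paths that lie in $E_i$ at times $1,\dots,m$. We have shown that $\|Q\|\le1/8$. By (2), the other paths contribute at most
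$$N^m\sum_{t=1}^m\sum_{l\notin E_i}P_0^t(i,l)P_0^{m-t}(l,j)\le C\pi_j.\qquad\square$$

**Theorem 3.** *There are positive integers $\ell=O(\tau^2\log(MN))$ and $K$, with $S:=(MN)^\ell\ge32K$, and a splitting $A^{(\ell)}=F+G$ such that every $F_w$ has rank at most $K$ and $\|G\|\le1/(32K)$. The integers depend only on $\tau$, $M$ and $N$.*

*Proof.* We have $A^{(2m)}=BB+(QA^{(m)}+BQ)$, and the bracket has norm at most $1/4$.

Fix words $w,v$ of length $m$ and a state $i$. On the support of $\pi$ put
$$z_l=B_w(i,l)/\sqrt{\pi_l},\qquad Z_{lj}=B_v(l,j)\sqrt{\pi_l/\pi_j}.$$
Then $(B_wB_v)(i,j)=(zZ)_j\sqrt{\pi_j}$, and the entries with $\pi_j=0$ vanish. Both $\|z\|_2$ and the Frobenius norm of $Z$ are at most $C$.

Truncate the singular value decomposition of $Z$ at rank $K_0=(4C^2(MN)^{2m})^2$. The spectral error is at most $C/\sqrt{K_0}$. By Cauchy–Schwarz, each row of $B_wB_v$ changes by at most $C^2/\sqrt{K_0}=(MN)^{-2m}/4$ in $\ell_1$. Thus $A^{(2m)}=\tilde F+\tilde G$, where every $\tilde F_w$ has rank at most $K_0$ and $\|\tilde G\|\le1/2$.

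Take the least $j\ge1$ with $2^j\ge32jK_0$, so that $j=O(\tau\log(MN))$. Set $\ell=2mj$, $K=jK_0$ and $G=\tilde G^{\,j}$. Then
$$F=A^{(\ell)}-G=\sum_{a=0}^{j-1}\tilde G^{\,a}\tilde FA^{(2m(j-a-1))}$$
has rank at most $K$ for each word. Finally $\|G\|\le2^{-j}$ and $S\ge2^j\ge32K$. $\square$

We call a word of length $\ell$ a *block*. There are $S=2^{O(\tau^2\log^2(MN))}$ blocks.

## 5. Approximating $\eta^*$ over a Finite Horizon

A policy achieving $\eta^*$ may rely on knowledge inherited from the starting state. The next theorem shows that an agent can replace this knowledge by guessing, and starting again whenever its rewards fall behind.

**Theorem 4.** *There is $C_0=(MN)^{O(\tau)}$ such that $V_H(b)\ge\eta^*H-C_0H^{2/3}$ for all $b$ and $H\ge1$.*

*Proof.* Put $\epsilon=H^{-1/3}$, $\gamma=\eta^*-\epsilon$ and $s=\lceil\log(4/\epsilon)\rceil$. We may assume $\gamma>0$. Let $Z_t=\sum_{t'\le t}(r(y_{t'})-\gamma)$. Say that a run *keeps pace from $t$* if $Z_{t'}\ge Z_t-ms$ for $t\le t'\le t+H$. Let $p$ be the largest probability, over policies started from $\pi$, of keeping pace from 0. We first bound $p$ from below.

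For large $T$, choose a state and a deterministic policy with $\mathbf EZ_T\ge\epsilon T$. Call $t<T$ *good* if $Z_{t'}\ge Z_t$ for all $t'\in[t,T]$. The sequence $\min_{t\le t'\le T}Z_{t'}$ starts at or below 0 and ends at $Z_T$. It rises between $t$ and $t+1$ only if $t$ is good, and then by at most 1. So there are at least $Z_T$ good times. For $T$ large enough, some fixed $t\le T-ms-H$ is therefore good with probability at least $\epsilon/2$.

If $t$ is good, the run keeps pace from $t+jm$ for every $j\le s$. Expand the $ms$ steps after $t$ as
$$A^{(ms)}=Q^s+\sum_{j=1}^sQ^{j-1}BA^{(m(s-j))}.$$
The first term contributes at most $8^{-s}\le\epsilon/4$ to the probability that $t$ is good. In the $j$th summand, bound $Q$ by $A^{(m)}$ and condition on the word up to time $t+(j-1)m$. The deterministic policy allows $M^m$ continuations $w$ of length $m$, and each row of $B_w$ is at most $C\pi$. So this summand contributes at most $M^mCp$. Hence
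$$p\ge p_0:=\frac{\epsilon}{4sCM^m}.$$

Now act in cycles until time $H$. A cycle applies $t_0=\tau\lceil\log(2/p_0)\rceil$ random controls, and then follows the policy attaining $p$ until it fails to keep pace. Given the past, each cycle lasts until time $H$ with probability at least $p_0/2$. So the expected number of cycles is at most $2/p_0$. Each earns at least $\gamma$ times its length, minus $t_0+ms+1$. Therefore
$$V_H(b)\ge\gamma H-\frac{2(t_0+ms+1)}{p_0}\ge\eta^*H-\epsilon H-(MN)^{O(\tau)}\epsilon^{-2}.\qquad\square$$

## 6. Predicting Long Experiments from Short Ones

For a row vector, or more generally a function $x$ on words, define the seminorm
$$[x]:=\sup_w2^{-|w|}|x(w)|.$$
For row vectors $[x]\le\|x\|_1$. The distance $[b-b']$ is determined to within $\xi$ by words of length $\log(1/\xi)$, so it is cheap to estimate. The following theorem says that it controls everything the agent can ever observe.

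**Theorem 5.** *For all beliefs $b,b'$, every policy $\sigma$ and every $L\ge1$,*
$$\sum_{|w|=L}\sigma(w)\,|b(w)-b'(w)|\le68\,L\,[b-b']^{1/S^4}.$$

Define the *cost* $\kappa(\phi)\in[0,\infty]$ of a column vector as the least $\rho$ such that $|x\phi|\le\rho[x]$ for all row vectors $x$, or $\infty$ if there is none. Cost is homogeneous and subadditive, and $\kappa(\mathbf 1)\le1$. Since $[xA_w]\le2^{|w|}[x]$, we have $\kappa(A_w\phi)\le2^{|w|}\kappa(\phi)$. Summing over blocks gives
$$\kappa\Big(\sum_{|w|=\ell}\sigma(w)A_w\phi_w\Big)\le S^2\max_w\kappa(\phi_w).\tag{4}$$

Iterating (4) gives a cost exponential in $L$. To avoid this, we find a level at which extra cost buys nothing new in the low-rank part. Let
$$\mathcal T(\rho)=\{\phi:\|\phi\|_\infty\le1,\ \kappa(\phi)\le\rho\}.$$
This set is compact, convex and symmetric.

**Lemma 2.** *For every $\Lambda\ge1$ there is $\rho\in[1,\Lambda^{S^3-1}]$ with the following property. For each block $w$ and each $\phi\in\mathcal T(\Lambda\rho)$, some $\phi'\in2K\,\mathcal T(\rho)$ satisfies $\|F_w(\phi-\phi')\|_\infty\le1/(8S)$.*

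*Proof.* Ignore blocks with $F_w=0$. Let $\mathcal B_w$ be the unit $\ell_\infty$ ball of the range of $F_w$, and put
$$\mathcal K_w(\rho)=F_w\mathcal T(\rho)+\frac1{16KS}\mathcal B_w.$$
Since $\|F\|\le2$, this set lies between $\mathcal B_w/(16KS)$ and $3\mathcal B_w$.

Fix coordinates on the range of $F_w$. Let $\Psi_w(\rho)$ be the largest absolute determinant of $\operatorname{rank}F_w$ vectors from $\mathcal K_w(\rho)$. It is positive and nondecreasing in $\rho$, and it grows by a total factor of at most $(48KS)^K$. So $\prod_w\Psi_w$ doubles at most $SK\log(48KS)<S^3$ times. Hence some $\rho=\Lambda^j$ with $0\le j<S^3$ has $\Psi_w(\Lambda\rho)\le2\Psi_w(\rho)$ for all $w$.

Take vectors attaining $\Psi_w(\rho)$. By Cramer's rule, every element of $\mathcal K_w(\Lambda\rho)$ is a combination of them with coefficients in $[-2,2]$. Thus $F_w\phi\in2K\,\mathcal K_w(\rho)$, which is the claim. $\square$

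By scaling, if $\phi_w\in c\,\mathcal T(\Lambda\rho)$ for every block, there are $\phi_w'\in2Kc\,\mathcal T(\rho)$ with
$$\Big\|\sum_w\sigma(w)A_w(\phi_w-\phi'_w)\Big\|_\infty\le\frac c8+\frac{(1+2K)c}{32K}\le\frac c4.\tag{5}$$
Here we used $A=F+G$ and (3). This lowers the cost, but only with constant accuracy. We obtain high accuracy by carrying the error forward and compressing it again at the next block.

*Proof of Theorem 5.* Fix $k\ge1$, put $\Lambda=(4S^3)^k$, and take $\rho$ from Lemma 2. Write $c_j=2\cdot4^{-j}$. A *payoff of depth $h$* is a vector
$$\alpha=\sum_{|w|=h\ell}\sigma(w)g(w)A_w\mathbf 1,\qquad |g|\le1,$$
for some policy $\sigma$. It satisfies $\|\alpha\|_\infty\le1$.

We claim that if $h\le4^k/8$, every such payoff can be written $\alpha=\psi_0+\dots+\psi_{k-1}+\omega$ with
$$\|\psi_j\|_\infty\le c_j,\qquad\kappa(\psi_j)\le\rho S^{3(j+1)},\qquad\|\omega\|_\infty\le hc_k.\tag{6}$$
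For $h=0$ take $\psi_0=\alpha$.

For $h\ge1$, write $\alpha=\sum_{|w|=\ell}\sigma(w)A_w\alpha_w$, where each $\alpha_w=\sum_j\psi_{w,j}+\omega_w$ has depth $h-1$. By (6) and the choice of $\Lambda$, we have $\psi_{w,j}\in c_j\mathcal T(\Lambda\rho)$. Take $\psi'_{w,j}$ as in (5), and define
$$\begin{aligned}
\psi_0&=\sum_w\sigma(w)A_w\sum_{j<k}\psi'_{w,j},\\
\psi_{j+1}&=\sum_w\sigma(w)A_w(\psi_{w,j}-\psi'_{w,j})\qquad(0\le j<k),\\
\omega&=\psi_k+\sum_w\sigma(w)A_w\omega_w.
\end{aligned}$$
Then $\alpha=\psi_0+\dots+\psi_{k-1}+\omega$. By (5), $\|\psi_{j+1}\|_\infty\le c_{j+1}$, and so $\|\omega\|_\infty\le hc_k\le1/4$. By (4) and $S\ge32K$,
$$\kappa(\psi_0)\le S^2\cdot2K\rho\cdot\tfrac83\le\rho S^3,\qquad
\kappa(\psi_{j+1})\le S^2\big(\rho S^{3(j+1)}+4K\rho\big)\le\rho S^{3(j+2)}.$$
We bound $\psi_0$ by subtraction, which keeps the factor $2K$ from accumulating:
$$\|\psi_0\|_\infty\le\|\alpha\|_\infty+\sum_{j\ge1}c_j+\|\omega\|_\infty\le1+\tfrac23+\tfrac14<c_0.$$
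This proves the claim.

Let $x=b-b'$. The left side of the theorem equals $x\alpha$ for a payoff of depth $h=\lceil L/\ell\rceil\le L$. The total cost in (6) is at most $k\rho S^{3k}\le\Lambda^{S^3}\le2^{S^4k}$. Hence
$$|x\alpha|\le2^{S^4k}[x]+16L\,4^{-k}.$$
This also holds if $h>4^k/8$ or $k=0$, because $|x\alpha|\le2$.

If $[x]=0$, let $k\to\infty$. Otherwise $0<[x]\le1$, and we take the largest $k\ge0$ with $[x]\le4^{-S^4k}$. Then $|x\alpha|\le17L\,4^{-k}\le68L[x]^{1/S^4}$. $\square$

In particular, for $L\le H$,
$$|V_L(b)-V_L(b')|\le68H^2[b-b']^{1/S^4}.\tag{7}$$

## 7. Covering the Beliefs

Theorem 5 lets the agent recognize when two beliefs are interchangeable. We next show that it is likely to meet only polynomially many different ones.

**Lemma 3.** *For every $k\ge1$ there is a set $\mathcal C$ of at most $2^{S^3k}$ row vectors such that, for every belief $b$ and policy $\sigma$,*
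$$\sum_{|w|=k\ell}\sigma(w)b(w)\min_{c\in\mathcal C}\|b^w-c\|_1\le2^{1-k}.$$

*Proof.* The map $x\mapsto(xF_w)_w$ has rank at most $SK$. Under the norm $\max_w\|xF_w\|_1$, the image of the unit $\ell_1$ ball has radius at most 2. By the volume bound, that ball has a subset $\mathcal N$ of size at most $(1+64S)^{SK}$ whose image is a $1/(16S)$-net. So each $x$ in the ball has an $x'\in\mathcal N$ such that, for all $\sigma$,
$$\sum_{|w|=\ell}\sigma(w)\|(x-x')A_w\|_1\le\frac1{16}+2\|G\|\le\frac18.$$

Let $\lambda_w$ be the least positive multiple of $1/(4S)$ that is at least $\|(x-x')A_w\|_1$. It takes at most $S$ values, and $\sum_w\sigma(w)\lambda_w\le1/2$. Moreover $xA_w=x'A_w+\lambda_wx_w$ with $\|x_w\|_1\le1$.

Start from $b$ and apply this to the remainder after each block. For $w=w_1\cdots w_k$ we obtain
$$\|bA_w-c_w\|_1\le\lambda_1\cdots\lambda_k,\qquad c_w=\sum_{j=1}^k\lambda_1\cdots\lambda_{j-1}\,x_j'A_{w_j\cdots w_k}.$$
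The vector $c_w$ is determined by $k$ triples $(x'_j,w_j,\lambda_j)$. So it has at most $(|\mathcal N|S^2)^k\le2^{S^3k}$ possible values. Also $\sum_w\sigma(w)\lambda_1\cdots\lambda_k\le2^{-k}$.

Let $\mathcal C$ consist of these values normalized to unit $\ell_1$ norm, with zero left as zero. The result follows from $\|x\|\,\big\|x/\|x\|-c/\|c\|\big\|\le2\|x-c\|$. $\square$

## 8. Learning a Finite-State Controller

In this section the agent may run independent *episodes* of any length, each starting from $\pi$. Given $H\ge2$, set
$$\gamma=\frac1{20H},\qquad\xi=\frac1{16}\Big(\frac\gamma{68H^2}\Big)^{S^4},\qquad k=\Big\lceil\log\frac{2H}{\gamma\xi}\Big\rceil,\qquad q=k\ell,$$
$$J=2^{S^3k},\qquad\theta_1=\frac\gamma{2HJ},\qquad\theta_2=\frac\gamma{2HS^k},\qquad\zeta=\frac{\xi\theta_2}2.$$

Divide time into stages $t=0,\dots,h-1$ of $q$ steps, where $h=\lceil H/q\rceil$. Let $r_t(w)$ be the reward of $w$ in stage $t$, ignoring steps after $H$. Let $V^t(b)$ be the optimal reward from stage $t$ onward. Then $V^0=V_H$, $V^h=0$, and
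$$V^t(b)=\max_\sigma\sum_{|w|=q}\sigma(w)b(w)\big(r_t(w)+V^{t+1}(b^w)\big).$$

A *controller* has a set of nodes at each stage. At node $g$ it follows a deterministic $q$-step policy $\sigma_g$, sees a word $w$, and moves to the node assigned to $(g,w)$. If none is assigned, it uses a fixed control from then on. Write $b_g$ for the true law of the state given that the controller reaches $g$.

A *signature* is a function on words of length at most $q$, extended by zero. The MERGEPOMDP algorithm keeps lists $\mathcal L_t$ of signatures with upper bounds on their values. They define $U_h=0$ and
$$U_t(s)=\min\big(\{H\}\cup\{v:(s',v)\in\mathcal L_t,\ [s-s']\le14\xi\}\big).$$
Each pass builds a new controller and measures its node beliefs directly. Estimation errors are therefore never propagated through a learned filter.

**Algorithm 1. The MERGEPOMDP algorithm.**

**Given:** a mixing time $\tau$, a horizon $H$, and a source of episodes.

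1. Start with empty lists.
2. Perform $\lfloor H^2J/\gamma\rfloor+1$ passes. Each starts a new controller with one node of weight 1 at stage 0, and does the following for $t=0,\dots,h-1$.
   - **Estimate.** For each node $g$ at stage $t$ and each $|w|\le2q$, obtain an empirical estimate $\hat b_g(w)$ with accuracy $\zeta$. To do so, run the controller to stage $t$ and, if it is at $g$, apply the controls in $w$. Call a word of length $q$ *frequent* if $\hat b_g(w)\ge\theta_2$. Form the signatures $s_g(v)=\hat b_g(v)$ and, for frequent $w$, $s_{g,w}(v)=\hat b_g(wv)/\hat b_g(w)$.
   - **Choose.** By backward induction, find a deterministic $\sigma_g$ attaining
   $$X_g=\max_\sigma\sum_{w\text{ frequent}}\sigma(w)\hat b_g(w)\big(r_t(w)+U_{t+1}(s_{g,w})\big).\tag{8}$$
   Add $(s_g,X_g+3\gamma)$ to $\mathcal L_t$.
   - **Merge** (if $t+1<h$). An *edge* is a pair $e=(g,w)$ with $w$ frequent and $\sigma_g(w)=1$. Its weight is $\hat b_g(w)$ times the weight of $g$. Look for an unassigned edge $e$ such that the unassigned edges $e'$ with $[s_e-s_{e'}]\le4\xi$ have total weight at least $\theta_1$. Assign them to a new node having that weight. Repeat until no such $e$ remains.
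3. Estimate each controller's $H$-step reward to within $1/4$, and return the one with the best estimate.

**Theorem 6.** *There is $D_1=O(S^7)$ such that MERGEPOMDP can be run with at most $H^{D_1}$ steps and arithmetic operations. With probability at least $1-1/H$, its output has expected $H$-step reward at least $V_H(\pi)-1$ from $\pi$.*

*Proof.* Suppose first that all estimates have the stated accuracy. For an edge $e=(g,w)$ write $b_e=b_g^w$. The choice of parameters gives three facts.

- Every signature is within $\xi$ of its belief in $[\cdot]$, because $2\zeta/\theta_2=\xi$ and $2^{-q}\le\xi$.
- Every weight is within a factor 2 of the corresponding true probability, because each stage changes their ratio by a factor in $[1-\xi/2,1+\xi/2]$.
- At any node, infrequent words have total probability at most $2\theta_2S^k=\gamma/H$. Replacing $\hat b_g$ by $b_g$ in the sum in (8) changes it by at most $2H\zeta S^k\le\gamma$.

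*Optimism.* We claim that $U_t(s)\ge V^t(b)$ whenever $[s-b]\le\xi$. This holds initially. If it holds when (8) is evaluated, the first and third facts give
$$X_g\ge V^t(b_g)-2\gamma.\tag{9}$$
If the new entry affects $U_t(s)$, then $[b-b_g]\le16\xi$. By (7), $V^t(b)\le V^t(b_g)+\gamma\le X_g+3\gamma$. So the claim persists.

*Most edges are assigned.* Take $\mathcal C$ from Lemma 3. Call an edge $e$ *typical* if $\|b_e-c\|_1\le\xi$ for some $c=c(e)\in\mathcal C$. By Markov's inequality, the other edges at a stage have total probability at most $2^{1-k}/\xi\le\gamma/H$.

Typical edges with the same $c(e)$ have signatures within $4\xi$ of each other. When merging stops, the unassigned ones among them have weight below $\theta_1$. So unassigned typical edges have total probability at most $2J\theta_1=\gamma/H$.

*Progress.* Call a pass *productive* if some typical edge $e$, assigned to a node $g$ at some stage $t$, has $U_t(s_e)>X_g+4\gamma$. Here $U_t$ is evaluated before this pass adds to $\mathcal L_t$. For $c\in\mathcal C$ define
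$$\Phi_t(c)=\min\big(\{H\}\cup\{v:(s',v)\in\mathcal L_t,\ [c-s']\le12\xi\}\big)\in[0,H].$$
These quantities never increase.

Take such an edge and put $c=c(e)$. Since $[s_e-c]\le2\xi$, we have $\Phi_t(c)\ge U_t(s_e)$ before the pass. The belief $b_g$ is a mixture of the beliefs of the edges assigned to $g$, and any two of those are within $10\xi$. Hence $[b_g-b_e]\le10\xi$ and $[s_g-c]\le12\xi$. After the pass, therefore, $\Phi_t(c)\le X_g+3\gamma$.

Each productive pass thus lowers some $\Phi_t(c)$ by more than $\gamma$. There are at most $H^2J/\gamma$ such passes, so some pass is unproductive.

*An unproductive pass is nearly optimal.* In that pass let $R_t$ be the controller's expected reward in stage $t$. Let $Y_t=\sum_g\Pr(g)X_g$, summed over the nodes at stage $t$, and let $Y_h=0$. Then
$$Y_t\le\gamma+R_t+\sum_e\Pr(e)U_{t+1}(s_e)\le\gamma+R_t+(Y_{t+1}+4\gamma)+H\cdot\frac{2\gamma}H.$$
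Summing over $t$ and applying (9) at stage 0 gives $\sum_tR_t\ge V_H(\pi)-9\gamma H\ge V_H(\pi)-1/2$. The final selection loses at most another $1/2$.

*Cost.* While earlier estimates are accurate, each node has probability at least $\theta_1/2$, so each stage has at most $2/\theta_1$ nodes. Halt if that number is exceeded. The numbers of passes, nodes and words, and the reciprocals of $\theta_1$ and $\zeta$, are all $2^{O(S^3k)}=H^{O(S^7)}$. By Hoeffding's inequality and a union bound, $H^{O(S^7)}$ fresh episodes per estimate make all estimates accurate with probability at least $1-1/H$. $\square$

## 9. Learning from a Single Sample Path

It remains to remove the episodes and the need to know $\tau$ and $H$.

*Proof of Theorem 1.* Phase $j=1,2,\dots$ lasts $L=2^j$ steps. In this phase the agent precedes every episode by $j^2$ random controls.

The agent runs MERGEPOMDP for every $\tau'\le j$ and every power of two $H\in[2,L^{1/4}]$. It abandons any run that exceeds $L^{1/4}$ steps and operations, not counting the random controls. The *rate* of a returned controller is its expected $H$-step reward from $\pi$, divided by $H+j^2$. The agent estimates each rate from $\lceil L^{1/4}\rceil$ episodes, and repeats the best controller for the rest of the phase. It acts arbitrarily if there is no controller, and drops unfinished work when the phase ends. All this takes $O(L)$ operations.

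Take $D_1\ge\max\{2,\tau\}$, put $a=1/(4D_1)$, and suppose $L^a\ge2$. Then $j\ge\tau$, so given the past, each episode starts within total variation distance $1/L$ of $\pi$. There are $O(j^2L^{1/4})$ exploratory episodes, occupying $O(j^4L^{1/2})$ steps. They can be coupled with exact episodes except with probability $O(j^2L^{-3/4})$. For exact episodes, the largest error among the at most $j^2$ estimated rates has expectation $O(jL^{-1/8})$.

The run with $\tau'=\tau$ and $L^a/2<H\le L^a$ is not abandoned. By Theorems 4 and 6, with probability at least $1-1/H$ its rate is at least
$$\frac{\eta^*H-C_0H^{2/3}-1}{H+j^2}\ge\eta^*-(C_0+1+j^2)H^{-1/3}.$$
When the selected controller is repeated, imperfect mixing costs at most $1/L$ per step, and an unfinished episode costs at most $L^{1/4}+j^2$.

So over any initial part of the phase, the total expected shortfall from $\eta^*$ per step is $O(C_0j^4L^{1-a/3})$. This bound is trivial if $L^a<2$. Summing over phases, the shortfall at time $t$ is
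$$O\big(C_0t^{1-a/3}\log^4(2t)\big)=O\big(C_0a^{-4}t^{1-a/6}\big).$$
This is at most $\epsilon t$ for $t\ge(2/\epsilon)^D$, with $D=O(D_1\log(C_0D_1))=S^{O(1)}$. $\square$

*Proof of the upper bound in Theorem 2.* Theorem 1 gives $\log\log T^*=O(\tau^2+\log\log(1/\epsilon))$.

For a second bound, take $H=\lceil(c\tau C_0/\epsilon)^3\rceil$ with $c$ a large constant. Estimate $\pi(w)$ for every word of length $H$ to within $(MN)^{-H}/(2H)$, with total failure probability at most $1/H$. Including the random controls between episodes, this takes $(MN)^{O(H)}$ steps. The best policy for these estimates earns at least $V_H(\pi)-1$. Repeat it, with $\tau\lceil\log H\rceil$ random controls between episodes.

Theorem 4 now gives $T^*\le(MN)^{O(H)}$, so $\log\log T^*=O(\tau+\log(1/\epsilon))$. Take the smaller of the two bounds. $\square$

## 10. A Rapidly Mixing POMDP that is Hard to Learn

We now prove the lower bound in Theorem 2. Notation in this section is local.

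Fix integers $k\ge6$ and $1\le d\le k$. A *digit* has $k$ bits and a *number* has $d$ digits, so there are $\Gamma=2^{kd}$ numbers. Arithmetic on numbers is modulo $\Gamma$. A secret function $s$ assigns a bit to each number.

To beat a baseline reward, the agent must recite all the numbers in order, with their secret bits. The environment must check this while forgetting its state every $O(k)$ steps, and must leak almost nothing when the agent fails. It keeps short fingerprints under an encryption that the agent has to undo. It then cancels the errors of those fingerprints exactly, using the rare occasions on which it remembers more.

### 10.1 The Environment

**The verifier.** The verifier has a memory $x$ of $O(k)$ bits and a key $z\in\mathbb F_2^k$. To *spoil* the key is to add a fresh uniform vector to it. In each round the verifier receives a command, which is either a *claim* or a digit together with a bit.

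An *attempt* is the sequence of commands between two claims. At its start $x$ is initialized and $z=0$. Its digits are grouped into numbers $c_0,c_1,\dots$, least significant digit first. The bit accompanying the last digit of $c_j$ is the *guess* $g_j$.

For $j\ge1$, *test $j$* runs during the $2d$ rounds in which $c_{j-1}$ and $c_j$ are entered. It draws a uniform seed from $\mathbb F_{2^{4k}}$. At this seed it evaluates the two polynomials whose coefficients are the digits of $c_{j-1}+1$ and of $c_j$. If these numbers differ, the two values agree with probability at most $d\,2^{-4k}$.

The memory $x$ contains two slots, used by the even and the odd tests and cleared when a test ends. The rest of $x$ holds a position, a carry and flags, which are determined by the commands and the initialization.

At a claim, the key is spoiled unless one of the following holds:

- the attempt consists of whole numbers, the first being $0$ and the last $\Gamma-1$;
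- the attempt is empty and follows a *renewal*.

The claim then wins if $z=0$. After a win, a renewal occurs with probability $1-2^{1-k}$, and is recorded in the initial memory of the next attempt.

**Rounds.** Regard $x$ as an element of a binary field of size $2^{O(k)}$, and let $\langle\rho,x\rangle$ be the first $k$ bits of the product $\rho x$. This map is bilinear, and $\langle\rho,v\rangle$ is uniform when $\rho$ is uniform and $v\ne0$. The state contains a *register* $(x,\rho,z)$. A round proceeds as follows.

1. Using binary controls, the agent enters a *shift* and a command.
2. The environment adds the shift to the register, adds $\langle\rho,x\rangle$ to $z$, and executes the command.
3. For $k$ steps it shows *win* or *lose* after a claim, and $0$ otherwise. It then shows one bit indicating whether there was a renewal.
4. It draws a fresh uniform $\rho$ and adds $\langle\rho,x\rangle$ to $z$. It then adds a fresh uniform *pad* to the whole register, showing the pad bit by bit.

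Every round takes the same number $K=O(k)$ of steps, after which its scratch variables are erased. Steps with no specified observation show $0$. Between rounds the environment shows *idle*, and starts a round with probability $1/K$ per step.

The reward is $1$ for *win*, $0$ for *lose*, and $1/2$ for the other three observations. Larger alphabets are obtained by adding unused observations and duplicate controls. The process starts just before item 4, with a new attempt and no renewal.

Let $(v,v',v'')$ be the sum of a pad and the following shift. Between two commands the net effect is
$$x\mapsto x+v,\qquad z\mapsto z+v''+\langle\rho,v\rangle+\langle v',x+v\rangle.\tag{10}$$
An agent that enters each pad as its next shift leaves $x$ and $z$ unchanged.

**Tapes.** Each running test has a tape recording its seed and the commands, pads and shifts since it began. At the end of each round, each tape is erased independently with probability $1/2$, and it then stays blank until its next test begins. Claims erase both tapes. A tape survives a complete test with probability $p=2^{1-2d}$.

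When $v=0$ throughout, let $\Phi_j$ be the sum of the parts of the terms $\langle v',x\rangle$ in (10) that come from the slot of test $j$. An intact tape determines $\Phi_j$. At the end of test $j$ the environment applies one of three rules.

- **(a)** If the tape is blank, it spoils the key when the two polynomial values differ.
- **(b)** If the tape is intact and $c_j=c_{j-1}+1$, it spoils the key when $g_j\ne s(c_j)$.
- **(c)** If the tape is intact and $c_j\ne c_{j-1}+1$, it adds to $z$ both $\Phi_j$ and an independent draw from
$$\mu'=U+\frac{1-p}p\,(U-\mu).$$

Here $U$ is uniform on $\mathbb F_2^k$. The law $\mu$ is that of $\Phi_j$ plus the increment from rule (a), for a uniform seed and the recorded commands, pads and shifts. Pointwise $|\mu-U|\le d\,2^{-4k}$. Since $d\,2^{-4k}/p\le2^{-k}$, $\mu'$ is a probability distribution.

If some $v\ne0$ corrupts $x$, complete the verifier's rules in any way such that its updates to $x$ and its increments to $z$ do not read $z$ or $\rho$. Claims always spoil the key according to the flags in $x$, win if $z=0$, and start a new attempt. Each tape holds at most $2d$ rounds, so the POMDP is finite.

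### 10.2 Mixing and Leakage

**Lemma 4.** *For every $s$, Assumption 1 holds with $\tau=O(k)$.*

*Proof.* The timing of rounds does not depend on the controls. From any state, with probability at least an absolute constant, the process completes a full round and is idle at time $4K$. Independently of the timing, the last pad makes the register uniform, and both tapes are erased with probability $1/4$. So under any control rule, the law at time $4K$ dominates a constant multiple of one fixed distribution. Iterating this a constant number of times gives the result. $\square$

Call a claim *blind* unless it comes in the round immediately after a renewal.

**Lemma 5.** *Fix $s$ and the visible history up to a blind claim. The claim wins with probability exactly $2^{-k}$ unless the attempt begins with $0,1,\dots,\Gamma-1$. In that case the probability is within $(1-p)^W$ of $2^{-k}$, where $W=|\{1\le j<\Gamma:g_j\ne s(j)\}|$.*

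*Proof.* Nothing shown during an attempt depends on its seeds, erasures, key increments or values of $\rho$. We may therefore treat its commands, pads and shifts as fixed.

If $v\ne0$ at any point, the term $\langle\rho,v\rangle$ in (10) is uniform and independent of everything else added to $z$. So $z$ is uniform at the claim.

Otherwise, by bilinearity, $z$ is a constant plus a sum of independent contributions, one from each test. The contribution of test $j$ is $\Phi_j$ plus its final increment, if the test is completed. If $c_j\ne c_{j-1}+1$, this contribution has law $(1-p)\mu+p\mu'=U$, so again $z$ is uniform. The same is true if the claim spoils the key.

In the remaining case the numbers are consecutive, start at $0$ and end at $\Gamma-1$. By rule (b), each of the $W$ wrong guesses spoils the key independently with probability $p$. $\square$

### 10.3 The Learning Time

*Proof of the lower bound in Theorem 2.* An agent that knows $s$ can undo every pad, recite the numbers in $d\Gamma$ rounds, and then win $2^{k-1}$ claims on average. Each win earns $k/2$ above the baseline, and a round with its idle period takes $O(k)$ steps on average. Hence, for an absolute constant $c>0$,
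$$\eta^*\ge\frac12+c\,\frac{2^k}{d\,\Gamma}\ge\frac12+c\,4^{-k(d-1)}.\tag{11}$$

Now fix any agent and draw $s$ uniformly at random. Define a *reference process* with the same visible behavior, except that every blind claim wins with probability exactly $2^{-k}$. The outcome of a claim that is not blind does not involve $s$. So the reference history is independent of $s$.

In the reference process a blind claim loses with probability at least $1/2$. Together with the claims that follow it through consecutive renewals, it yields at most $2^{-k}2^{k-1}=1/2$ wins in expectation. Thus expected wins do not exceed expected losses, and the expected reward in $t$ steps is at most $t/2+k$.

Couple the two processes claim by claim. The probability that they separate by time $t$ is at most the reference expectation of the summed differences in winning probability. Given a reference history, $W$ is binomial with parameters $\Gamma-1$ and $1/2$. By Lemma 5, the separation probability averaged over $s$ is at most
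$$t(1-p/2)^{\Gamma-1}\le t\exp(-2^{kd/2}).$$
So for some $s$ the agent's expected average reward is at most
$$\frac12+\frac kt+t\exp(-2^{kd/2}).$$

Take $t=\lfloor\exp(2^{kd/2-1})\rfloor$. For $k$ above an absolute constant, the last two terms sum to less than $(c/2)4^{-k(d-1)}$. Comparing with (11), the agent fails (1) at time $t$ whenever $\epsilon\le(c/2)4^{-k(d-1)}$.

Given $\tau$ and $\epsilon\le c/2$, choose $k=\Theta(\tau)$ as allowed by Lemma 4. Take the largest $d\le k$ satisfying the last inequality. Then $kd\ge k$, and either $d=k$ or $2kd>\log(c/(2\epsilon))$. Therefore
$$\log\log T^*=\Omega(kd)=\Omega\big(\tau+\min\{\tau^2,\log(1/\epsilon)\}\big).$$
Finally, a POMDP that pays 0 at the first step and 1 thereafter shows that $T^*\ge1/\epsilon$. This supplies the term $\log\log(1/\epsilon)$. $\square$

## 11. Conclusion

Uniform mixing is enough to learn globally near-optimal behavior in a POMDP from one sample path, with no dependence on the number of states and nothing to tune. The price is doubly exponential in the mixing time. The lower bound applies to every agent, so no choice of policy class, discount factor or variance reduction can make gradient ascent globally efficient in $\tau$ under this assumption alone.

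Two quantitative questions remain. We have not determined the best dependence on $M$ and $N$. Also, the exponent $2^{\Theta(\tau^2)}$ is optimal for bounds $(2/\epsilon)^D$ that hold at every accuracy, but the exponent governing the limit $\epsilon\to0$ at fixed $\tau$ may be smaller.
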